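# Sparsity Thresholds From Splitting a Dictionary Into Many Parts

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kuppinger, Durisi, and Bölcskei showed that splitting a dictionary into two parts, and recording the coherence of each, raises the classical sparsity threshold by a factor of up to two. We ask what can be gained from $k$ parts. For $M\times N$ dictionaries of fixed redundancy $N/M\ge3$ and $k=\lceil M^\kappa\rceil$ parts, $0\le\kappa\le1$, we prove that the best threshold implied by the coherences within and between the parts has exact order $\max\{\sqrt M,(kM)^{1/3}\}$. This holds for both $\ell_0$-minimization and basis pursuit. Thus the first $\sqrt M$ parts gain at most a constant factor, and from there on the threshold grows as the cube root of the number of parts. At high redundancy, coarse splits do not even gain a constant factor over the best unsplit dictionary. For $k=N$, we show that the $M^{2/3}$ barrier of Kümmerle and Mixon is attained up to a constant whenever $3M\le N\le M^{4/3-\epsilon}$.

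## I. INTRODUCTION

A *dictionary* is a matrix $\mathbf D=[\mathbf d_1\ldots\mathbf d_N]$ whose columns have unit $\ell_2$-norm and span $\mathbb C^M$. Its *redundancy* is $R=N/M$. The two standard programs for finding a sparse representation of $\mathbf y\in\mathbb C^M$ are

(P0)  minimize $\|\mathbf x\|_0$  subject to $\mathbf D\mathbf x=\mathbf y$

and its convex relaxation, *basis pursuit*,

(P1)  minimize $\|\mathbf x\|_1$  subject to $\mathbf D\mathbf x=\mathbf y$.

A *sparsity threshold* is a bound on the number $\|\mathbf x\|_0$ of nonzero entries below which $\mathbf x$ is the unique solution for $\mathbf y=\mathbf D\mathbf x$.

The classical threshold summarizes the dictionary by one number, the coherence $d=\max_{i\ne j}|\mathbf d_i^H\mathbf d_j|$. Kuppinger, Durisi, and Bölcskei [1], [2] obtained better thresholds by splitting an arbitrary dictionary into two sub-dictionaries and using their coherences as well. The parts can be split again, and each further split can only add information. How many parts are needed before the gain exceeds a constant factor, and how fast does the threshold grow after that?

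*Contributions:* We study the best threshold that follows from the coherences within and between $k$ parts, optimized over dictionaries and splits. We show that it is governed by

$$\Psi(M,N,k)=\max\left\{\sqrt M,\ \left(M^2k/N\right)^{1/3}\right\}.\tag{1}$$

No threshold reaches $5\Psi$ (Theorem 1). Our main result is a construction that matches this bound (Theorem 2). At fixed redundancy it does so within a constant factor when $k$ is any fixed power of $M$, and within a polylogarithmic factor for every $k$. The two terms in (1) meet when the average part has $\sqrt M$ columns. For coarser splits of highly redundant dictionaries we also determine the leading constant (Theorem 3).

*Notation:* Vectors and matrices are set in boldface. For a real symmetric matrix $\mathbf H$, we write $\mathbf H_{\mathcal S}$ for the principal submatrix indexed by $\mathcal S$ and $\lambda_{\max}(\mathbf H)$ for the largest eigenvalue. We put $[x]^+=\max\{x,0\}$, and $\log$ has base 2. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter. Throughout, $N\ge3M$ and $1\le k\le N$.

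## II. PREVIOUS RESULTS

The *spark* of $\mathbf D$ is the least number of linearly dependent columns. Every vector with at most $s$ nonzero entries is the unique solution of (P0) if and only if $2s<\mathrm{spark}(\mathbf D)$. Without splitting, both (P0) and (P1) succeed when [3], [4]

$$\|\mathbf x\|_0<(1+1/d)/2.\tag{2}$$

Any $r$ unit vectors in $\mathbb C^M$ satisfy the Welch bound [5]

$$\sum_{i,j}|\mathbf d_i^H\mathbf d_j|^2\ge r^2/M,\tag{3}$$

so the threshold (2) is $O(\sqrt M)$.

For two parts with coherences $a$ and $b$, it is shown in [1] that a minimal linear dependence between $n_a$ columns of one part and $n_b$ columns of the other requires

$$d^2n_an_b\ge[1-a(n_a-1)]^+[1-b(n_b-1)]^+.\tag{4}$$

This extends the uncertainty relation for two orthonormal bases [6]. Unions of several orthonormal bases are treated in [4], and unions of several general sub-dictionaries in [7]. Cumulative coherence [8] also refines (2), but it too is limited to order $\sqrt M$ [9].

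At the other extreme, a split into single columns records the modulus of every entry of the Gram matrix. Kümmerle and Mixon [10] recently proved that this information can certify restricted isometry up to order $M^{2/3-o(1)}$, and never beyond order $M^{2/3}$. Their construction is explicit. At redundancy $R$, their estimate [10, Eq. (16)] gives sparsity of order

$$M^{2/3}/(R\log M)^2,\tag{5}$$

which exceeds $\sqrt M$ only for $R$ below $M^{1/12}$.

We know of no earlier work on how the best threshold depends on the number of parts between these extremes.

## III. THE BEST THRESHOLD FOR A GIVEN NUMBER OF PARTS

Partition the columns of $\mathbf D$ into at most $k$ parts. Let $\mu_{lm}$ be the largest modulus of an inner product between two distinct columns, one in part $l$ and one in part $m$. We allow $l=m$, and set $\mu_{ll}=0$ for a single column. The *profile* of the split is the $N\times N$ matrix $\mathbf H$ with zero diagonal and with $H_{ij}=\mu_{lm}$ whenever $i\neq j$ lie in parts $l$ and $m$.

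Let $\mathcal D(\mathbf H)$ be the set of all dictionaries with $N$ columns that satisfy $|\mathbf d_i^H\mathbf d_j|\le H_{ij}$ for $i\ne j$. As in the proofs of (2) and (4), the coherences serve only as upper bounds, and the number of rows is not used.

Let $s_0(\mathbf H)$ be the largest $s$ such that, for every dictionary in $\mathcal D(\mathbf H)$, every $\mathbf x$ with $\|\mathbf x\|_0\le s$ is the unique solution of (P0). Define $s_1(\mathbf H)$ in the same way for (P1). These are the best thresholds that can be deduced from the profile. Finally, let

$$T_0(M,N,k)=\max s_0(\mathbf H),\qquad T_1(M,N,k)=\max s_1(\mathbf H),$$

where the maxima run over all $M\times N$ dictionaries and all splits into at most $k$ parts. Two different vectors cannot both be the unique solution of (P1) for the same $\mathbf y$, so $T_1\le T_0$.

A standard Perron–Frobenius comparison turns these definitions into an eigenvalue problem.

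*Lemma 1:* Let $\sigma(\mathbf H)=\min\{|\mathcal S|:\lambda_{\max}(\mathbf H_{\mathcal S})\ge1\}$.

(i) The smallest spark in $\mathcal D(\mathbf H)$ is $\sigma(\mathbf H)$. In particular, $2s_0(\mathbf H)<\sigma(\mathbf H)\le M+1$.

(ii) If $\lambda_{\max}(\mathbf H_{\mathcal S})<1/3$ whenever $|\mathcal S|\le2s$, then $s_1(\mathbf H)\ge s$.

*Proof:* See Appendix A. ∎

For two parts with $\mu_{11}=a$, $\mu_{22}=b$, and $\mu_{12}=d$, the condition $\lambda_{\max}(\mathbf H_{\mathcal S})\ge1$ is exactly (4). As a baseline, applying (2) to chirp dictionaries gives (see Appendix A)

$$T_1(M,N,k)\ge T_1(M,N,1)\ge\left(\tfrac12-o(1)\right)\sqrt M\qquad\text{for }N\le M^2/4.\tag{6}$$

Our first theorem limits what any split can add.

*Theorem 1:* We have $T_0(M,N,k)<5\,\Psi(M,N,k)$.

*Proof:* See Appendix B. ∎

Hence a threshold $s\ge5\sqrt M$ requires more than $Ns^3/(125M^2)$ parts. The case $k=N$ is essentially [10, Th. 4], and our proof applies the counting argument used there to groups of columns. The next theorem shows that this many parts also suffice, up to a constant factor.

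*Theorem 2:* Let $R=N/M$.

(a) Fix $\epsilon>0$. Suppose that $k\ge R^{5/2}M^{1/2+\epsilon}$, and that either $N/k\ge M^\epsilon$ or $N/k\le1/\epsilon$. Then, for $M$ large enough in terms of $\epsilon$,

$$T_1(M,N,k)\ge c_\epsilon\Psi(M,N,k).$$

(b) Suppose only that $k\ge R^{5/2}\sqrt M\log^4M$. Then, for $M$ large enough,

$$T_1(M,N,k)\ge c\,\Psi(M,N,k)/\log^8M.$$

*Proof:* See Appendix C. ∎

The construction begins with quadratic phases in characteristic two, of the type used in Delsarte–Goethals codes and frames [11], [12]. We restrict them to an additive subgroup that meets all lines through the origin almost equally. The size of this subgroup controls the proportion of nonorthogonal pairs. We then select $k$ of the vectors at random and expand each into an orthonormal part by a tensor product.

*Corollary 1:* Fix $R\ge3$ and let $N=\lceil RM\rceil$. For every fixed $\kappa\in[0,1]$ and $k=\lceil M^\kappa\rceil$, both $T_0$ and $T_1$ are

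$$\Theta\left(M^{\max\{1/2,\,(1+\kappa)/3\}}\right)\qquad\text{as }M\to\infty.$$

Uniformly in $1\le k\le N$, both lie between $c_R\Psi/\log^8M$ and $5\Psi$ for large $M$.

*Proof:* The upper bounds are Theorem 1. For the first lower bound, use (6) if $\kappa\le1/2$, and Theorem 2(a) with small $\epsilon$ otherwise. For the second, use Theorem 2(b) when it applies. When it does not, $\Psi\le C_R\sqrt M\log^{4/3}M$ and (6) suffices. ∎

Taking $k=N$ in Theorems 1 and 2(a) gives

$$c_\epsilon M^{2/3}\le T_1(M,N,N)<5M^{2/3}\qquad\text{for }3M\le N\le M^{4/3-\epsilon}$$

and large $M$. This removes both the logarithmic loss and the dependence on $R$ from (5). Our dictionaries, unlike those of [10], are not explicit.

The last result gives the leading constant for coarse splits at high redundancy.

*Theorem 3:* Let $M\to\infty$ and $N/M\to\infty$, with $N\le M^2/4$ and $k\le N/\sqrt M$. Then both $T_0$ and $T_1$ equal $\left(\frac12+o(1)\right)\sqrt M$.

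*Proof:* See Appendix D. ∎

In this regime a split can improve the guarantee for a particular dictionary, as in [1], but asymptotically it cannot beat the unsplit bound (6). The order of the best threshold remains open when $R$ grows polynomially in $M$ and $N/\sqrt M\ll k<R^{5/2}\sqrt M$.

## APPENDIX A
## PROOF OF LEMMA 1

Let $\mathbf G$ be the Gram matrix of a dictionary in $\mathcal D(\mathbf H)$. Taking moduli termwise in $\mathbf x^H(\mathbf G_{\mathcal S}-\mathbf I)\mathbf x$ gives the operator norm bound

$$\|\mathbf G_{\mathcal S}-\mathbf I\|\le\lambda_{\max}(\mathbf H_{\mathcal S}).\tag{7}$$

Thus every spark in the class is at least $\sigma(\mathbf H)$. Applied to $\mathbf D$ itself, this gives $\sigma(\mathbf H)\le M+1$.

Conversely, suppose that $\lambda=\lambda_{\max}(\mathbf H_{\mathcal S})\ge1$. Then $\mathbf I-\mathbf H_{\mathcal S}/\lambda$ is positive semidefinite and singular, so it is the Gram matrix of linearly dependent unit vectors. Place these vectors in a space orthogonal to $\mathbb C^M$ and substitute them for the columns indexed by $\mathcal S$. The result, as a dictionary for its span, lies in $\mathcal D(\mathbf H)$ and has spark at most $|\mathcal S|$. This proves (i).

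By [13, Th. 6.9], if $\|\mathbf G_{\mathcal S}-\mathbf I\|<1/3$ for all $|\mathcal S|\le2s$, then every $s$-sparse vector is the unique solution of (P1). Together with (7), this proves (ii).

*Padding:* To bound $T_1$ from below, it suffices to construct $N$ unit vectors in dimension at most $M$. If they span a subspace of $\mathbb C^M$ of dimension $r<M$, keep a basis of that subspace and replace $M-r$ other columns by an orthonormal basis of its orthogonal complement. No entry of the profile increases.

To obtain (6), let $p$ be the largest prime not exceeding $M$. Then $p\ge M/2$ and $p=(1-o(1))M$. For odd $p$, the $p^2$ chirps $p^{-1/2}e^{2\pi i(c_1x+c_2x^2)/p}$, $x\in\mathbb F_p$, have coherence $p^{-1/2}$. Take $N$ of them, pad, and apply (2).

## APPENDIX B
## PROOF OF THEOREM 1

*Reduction to pieces of equal size:* Write $\sigma=\sigma(\mathbf H)$ and fix an integer $h\ge1$. Cut each part into *pieces* of exactly $h$ columns, discarding at most $h-1$ columns per part. The number $n$ of pieces satisfies

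$$nh\ge N-k(h-1).\tag{8}$$

Define the $n\times n$ matrix $\mathbf Z$ by $Z_{lm}=h^{-1}\sum H_{ij}$, where $i$ runs over piece $l$ and $j$ over piece $m$. All entries of $\mathbf H$ between distinct pieces $l,m$ equal $Z_{lm}/h$. Testing $\mathbf H$ on vectors that are constant on pieces shows that

$$\lambda_{\max}(\mathbf Z_{\mathcal Y})<1\qquad\text{whenever }|\mathcal Y|h<\sigma.\tag{9}$$

Apply (3) to the columns in any set $\mathcal Y$ of pieces. Using $H_{ij}^2\le H_{ij}$ within each piece, we get

$$\frac{(|\mathcal Y|h)^2}{M}\le\sum_{l\in\mathcal Y}\Big(h+hZ_{ll}+\sum_{m\in\mathcal Y\setminus\{l\}}Z_{lm}^2\Big).\tag{10}$$

*The estimate:* Choose $h=\min\{\lceil N/(6k)\rceil,\lceil\sqrt M\rceil\}$. By (8), $nh\ge5N/6\ge5M/2$. Put $t=\lfloor(\sigma-1)/h\rfloor-1$, so that

$$(t+1)h<\sigma\le(t+2)h.$$

Since $\sigma\le M+1$, we have $t+1<n$. Assume for now that $t\ge1$.

Let $\mathbf z$ list the $t$ largest off-diagonal entries in row $l$ of $\mathbf Z$. The nonnegative matrix

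$$\begin{bmatrix}Z_{ll}&\mathbf z^T\\ \mathbf z&\mathbf 0\end{bmatrix}$$

is dominated entrywise by a principal submatrix of $\mathbf Z$ of order $t+1$. By (9), its largest eigenvalue is less than one. Subtracting it from $\mathbf I$ and taking a Schur complement gives $Z_{ll}+\|\mathbf z\|_2^2<1$. Hence $hZ_{ll}+\|\mathbf z\|_2^2\le h$, and all remaining off-diagonal entries in the row are at most $t^{-1/2}$.

Next, test (9) on the all-ones vector and average over all sets of $t+1$ pieces. This shows that the mean off-diagonal entry of $\mathbf Z$ is at most $1/t$. The squares of the remaining entries, over all rows, therefore sum to at most $n^2t^{-3/2}$. Now (10), applied to all pieces, gives

$$(nh)^2/M\le2nh+n^2t^{-3/2}.$$

Since $nh\ge5M/2$, it follows that $t^{3/2}\le5M/h^2$. Consequently,

$$\sigma\le(25M^2/h)^{1/3}+2h,$$

and this also holds when $t\le0$. The first term is at most $150^{1/3}\Psi<6\Psi$, and the second is at most $4\sqrt M$. Thus $\sigma<10\Psi$, and Lemma 1(i) completes the proof.

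## APPENDIX C
## PROOF OF THEOREM 2

We first construct a large family of vectors with a sparse nonorthogonality graph. We then sample from it, and finally assemble the dictionary.

Consider a graph with vertex set $\mathcal V$ and adjacency matrix $\mathbf A$. For $\mathcal B\subseteq\mathcal V$, write $\rho(\mathcal B)=|\mathcal B|/|\mathcal V|$. For nonempty $\mathcal B$, let

$$\phi_{\mathcal B}(u)=\frac1{|\mathcal B|}\sum_{v\in\mathcal B}A_{uv}$$

be the fraction of $\mathcal B$ adjacent to $u$.

*Lemma 2:* Let $q\le Q$ be powers of two with $Q\ge2$, and let $M_0=Q^2q$. There are unit vectors $\mathbf f_v\in\mathbb R^{M_0}$, indexed by the vertices of a simple graph with $|\mathcal V|=Q^3M_0$, such that

$$|\mathbf f_u^T\mathbf f_v|\le4A_{uv}/Q\qquad(u\ne v),\tag{11}$$

and, for every nonempty $\mathcal B\subseteq\mathcal V$ and every $\xi\ge2/q$,

$$\rho(\{\phi_{\mathcal B}\ge\xi\})\le\frac{64}{M_0^2\,\rho(\mathcal B)\,\xi^2}.\tag{12}$$

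*Proof:* Let $\mathbb F=\mathbb F_Q$ and $\psi(t)=(-1)^{\mathrm{Tr}\,t}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Choose an additive subgroup $\mathcal W\subseteq\mathbb F$ of size $Q/q$. The map $\boldsymbol\beta(t)=(t,t^2,t^4)$ is additive and injective. Define

$$\mathcal U=\{\mathbf x\in\mathbb F^3:\psi(\boldsymbol\beta(t)\cdot\mathbf x)=1\text{ for all }t\in\mathcal W\}.$$

This group has $M_0$ elements, and its annihilator is $\boldsymbol\beta(\mathcal W)$.

For $\mathbf z\ne\mathbf0$, the polynomial $\boldsymbol\beta(t)\cdot\mathbf z$ has at most four roots. The image of $\mathcal W$ under this additive map thus has between $Q/(4q)$ and $Q/q$ elements. A multiple $\lambda\mathbf z$ lies in $\mathcal U$ exactly when $\lambda$ annihilates that image. Hence

$$q\le|\mathcal U\cap\mathbb F\mathbf z|\le4q\qquad(\mathbf z\ne\mathbf0).\tag{13}$$

Put $\mathbf g(\mathbf x)=(x_2x_3,x_3x_1,x_1x_2)$. In characteristic two,

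$$\mathbf g(\mathbf x+\mathbf z)=\mathbf g(\mathbf x)+\mathbf g(\mathbf z)+\mathbf x\times\mathbf z,$$

where $\times$ is the cross product. Let $\mathcal V$ be the direct product of $\mathbb F^3$ and the character group of $\mathcal U$, written additively. For $v=(\boldsymbol\alpha,\chi)\in\mathcal V$, set

$$\mathbf f_v(\mathbf x)=M_0^{-1/2}\chi(\mathbf x)\,\psi(\boldsymbol\alpha\cdot\mathbf g(\mathbf x)),\qquad\mathbf x\in\mathcal U.$$

Join distinct $u,v$ when $\mathbf f_u^T\mathbf f_v\ne0$. This inner product depends only on $u+v$, and we denote it by $\Gamma(u+v)$. Expanding the square gives

$$\Gamma(\boldsymbol\alpha,\chi)^2=\frac1{M_0^2}\sum_{\mathbf x,\mathbf z\in\mathcal U}\chi(\mathbf z)\,\psi\big(\boldsymbol\alpha\cdot(\mathbf g(\mathbf z)+\mathbf x\times\mathbf z)\big).\tag{14}$$

If $\boldsymbol\alpha=\mathbf0$ and $\chi$ is nontrivial, then $\Gamma=0$. Let $\boldsymbol\alpha\ne\mathbf0$. Since $\boldsymbol\alpha\cdot(\mathbf x\times\mathbf z)=\mathbf x\cdot(\mathbf z\times\boldsymbol\alpha)$, the sum over $\mathbf x$ vanishes unless $\mathbf z$ belongs to the group

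$$\mathcal R=\{\mathbf z\in\mathcal U:\mathbf z\times\boldsymbol\alpha\in\boldsymbol\beta(\mathcal W)\}.$$

On $\mathcal R$, the map $\mathbf z\mapsto\mathbf z\times\boldsymbol\alpha$ has kernel $\mathcal U\cap\mathbb F\boldsymbol\alpha$. Its values are vectors $\boldsymbol\beta(t)$ with $\boldsymbol\beta(t)\cdot\boldsymbol\alpha=0$, so there are at most four of them. By (13), $q\le|\mathcal R|\le16q$.

The function $\chi(\mathbf z)\psi(\boldsymbol\alpha\cdot\mathbf g(\mathbf z))$ is a character of $\mathcal R$. Therefore $\Gamma^2$ is either zero or $|\mathcal R|/M_0$, and the latter lies in $[Q^{-2},16Q^{-2}]$. This proves (11). It also shows that $A_{uv}\le K(u+v)$, where $K=Q^2\Gamma^2$.

Each summand in (14) is a character of $\mathcal V$, and it is trivial exactly when $\mathbf z=\mathbf0$. So $K$ has mean $Q^2/M_0=1/q$. A nontrivial character determines $\mathbf z$, and then determines $\mathbf x$ modulo $\mathcal U\cap\mathbb F\mathbf z$. By (13), every nontrivial Fourier coefficient of $K$ thus lies between $0$ and $4qQ^2/M_0^2=4/M_0$.

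The function $u\mapsto|\mathcal B|^{-1}\sum_{v\in\mathcal B}K(u+v)$ dominates $\phi_{\mathcal B}$ and has mean $1/q$. By Parseval's identity, its variance is at most $16/(M_0^2\rho(\mathcal B))$. Chebyshev's inequality with deviation $\xi/2$ gives (12). ∎

Random sampling from an algebraic graph is a familiar way to remove exceptional vertex sets; compare [14], [15]. The short descriptions of sets in Step 1 below are an instance of Maurey's empirical method, which was used for restricted isometries in [16].

*Lemma 3:* In the graph of Lemma 2, let $\Lambda=\log|\mathcal V|$ and $1\le R_0\le q$. If $|\mathcal V|$ is large enough, there is a set $\mathcal X\subseteq\mathcal V$ with $|\mathcal X|\ge R_0M_0$ that has the following property. Every nonnegative $\mathbf w$ supported on $\mathcal X$ with $\|\mathbf w\|_2\le1$ and $\|\mathbf w\|_1\le\tau$ satisfies

$$\mathbf w^T\mathbf A\mathbf w\le C\left(\tau^2/q+\Lambda^3\tau+R_0\Lambda\right).\tag{15}$$

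If $q\ge R_0|\mathcal V|^{2\delta}$ for a fixed $\delta>0$, then $\mathcal X$ can be chosen so that also

$$\mathbf w^T\mathbf A\mathbf w\le C\tau^2/q+C_\delta\tau+o(q),\tag{16}$$

where $o(q)/q\to0$ as $|\mathcal V|\to\infty$, at a rate depending only on $\delta$.

*Proof:* Put $N_0=R_0M_0$. Include each vertex in $\mathcal X$ independently with probability $2N_0/|\mathcal V|=2R_0/Q^3\le1$. Since $N_0\ge|\mathcal V|^{1/3}$, we have $|\mathcal X|\ge N_0$ with probability $1-o(1)$.

*Step 1: level sets.* Say that $\mathcal Y\subseteq\mathcal V$ has *order* $r$ if there are $u_1,\ldots,u_r\in\mathcal V$ and $1\le j\le r$ with $\mathcal Y=\{v:\sum_iA_{u_iv}\ge j\}$. There are at most $r2^{r\Lambda}\le2^{2r\Lambda}$ such sets.

A binomial variable with mean $\mu$ is at least $x$ with probability at most $2^{-x}$, provided $x\ge2e\mu$. A union bound therefore shows that, with probability $1-o(1)$,

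$$|\mathcal X\cap\mathcal Y|\le12N_0\rho(\mathcal Y)+3r\Lambda\tag{17}$$

for every $r\ge1$ and every $\mathcal Y$ of order $r$. Assume this from now on. We claim that, for every nonempty $\mathcal B\subseteq\mathcal V$ and $0<\xi\le1$,

$$|\mathcal X\cap\{\phi_{\mathcal B}\ge\xi\}|\le12N_0\,\rho(\{\phi_{\mathcal B}\ge\xi/4\})+39\Lambda^2/\xi.\tag{18}$$

To see this, draw $r=\lceil12\Lambda/\xi\rceil\le13\Lambda/\xi$ independent uniform elements of $\mathcal B$. Let $\mathcal Y$ consist of the vertices adjacent to at least $r\xi/2$ of them. By the Chernoff bounds, a vertex with $\phi_{\mathcal B}\ge\xi$ lies outside $\mathcal Y$ with probability at most $e^{-r\xi/8}$. A vertex with $\phi_{\mathcal B}<\xi/4$ lies in $\mathcal Y$ with probability at most $e^{-r\xi/12}$. Both probabilities are less than $1/|\mathcal V|$. Hence some draw satisfies

$$\{\phi_{\mathcal B}\ge\xi\}\subseteq\mathcal Y\subseteq\{\phi_{\mathcal B}\ge\xi/4\},$$

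and (17) gives (18). In particular, (18) holds for sets $\mathcal B$ that depend on $\mathcal X$.

*Step 2: edge counts.* Let $\mathcal S,\mathcal T\subseteq\mathcal X$ be nonempty, with sizes $m$ and $n$. Let $\Delta$ be the least number of neighbors in $\mathcal S$ of a vertex of $\mathcal T$. We show that

$$\Delta\le C\left(m/q+\Lambda^2m/n+R_0\sqrt{m/n}+\Lambda^3\right).\tag{19}$$

We may assume $\Delta\ge64m/q$ and $\Delta\ge78\Lambda^2m/n$. Put $\eta=\Delta/m$ and $\mathcal B=\{\phi_{\mathcal S}\ge\eta/4\}$. Applying (18) to $\mathcal S$ at level $\eta$ gives $n\le12N_0\rho(\mathcal B)+n/2$. Thus $\rho(\mathcal B)\ge n/(24N_0)$.

Now apply (18) to $\mathcal B$. For $\eta/8\le\xi\le1$ we have $\xi/4\ge2/q$, so (12) yields

$$|\mathcal X\cap\{\phi_{\mathcal B}\ge\xi\}|\le\frac{CR_0^2}{n\xi^2}+\frac{39\Lambda^2}{\xi}.$$

By double counting, $\sum_{u\in\mathcal S}\phi_{\mathcal B}(u)$ equals $m$ times the mean of $\phi_{\mathcal S}$ on $\mathcal B$, and so is at least $\Delta/4$. Integrating over level sets, we obtain

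$$\frac\Delta4\le\frac{m\eta}8+\int_{\eta/8}^1\left(\frac{CR_0^2}{n\xi^2}+\frac{39\Lambda^2}\xi\right)d\xi\le\frac\Delta8+\frac{8CR_0^2m}{n\Delta}+39\Lambda^3.$$

This proves (19). Remove a vertex of least degree from $\mathcal T$, repeat until $\mathcal T$ is empty, and sum the bounds (19). The result is

$$\sum_{u\in\mathcal S,\,v\in\mathcal T}A_{uv}\le C\left(mn/q+R_0\sqrt{mn}+\Lambda^3(m+n)\right).\tag{20}$$

*Step 3: weights.* Let $\mathbf w$ be as in the lemma, with $\|\mathbf w\|_\infty\le\theta\le1$. For $j\ge0$, put $\theta_j=2^{-j}\theta$ and let $m_j$ count the entries of $\mathbf w$ in $(\theta_j/2,\theta_j]$. Then

$$\sum_j\theta_j\le2\theta,\qquad\sum_j\theta_jm_j\le2\tau,\qquad\sum_j\theta_j\sqrt{m_j}\le4\sqrt\Lambda.$$

For the last inequality, use Cauchy–Schwarz and $\sum_j\theta_j^2m_j\le4$ on the terms $j<\Lambda$, and $m_j\le2^\Lambda$ on the others. Applying (20) to every pair of levels gives

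$$\mathbf w^T\mathbf A\mathbf w\le C\left(\tau^2/q+\Lambda^3\theta\tau+R_0\Lambda\right).\tag{21}$$

Taking $\theta=1$ proves (15).

*Step 4: common neighbors.* Suppose now that $q\ge R_0|\mathcal V|^{2\delta}$. Set

$$\xi=|\mathcal V|^{-\delta},\qquad\rho_0=\xi q^2/N_0,\qquad J=\lceil1/\delta\rceil,\qquad E=\lceil(J+1)/\delta\rceil.$$

Then $R_0/q\le\xi^2$ and $\rho_0<1$. For large $|\mathcal V|$ we also have $\xi\ge2/q$.

Consider the sets $\mathcal B$ with $\rho(\mathcal B)\ge\rho_0$ that are common neighborhoods of at most $J$ vertices of $\mathcal V$, including $\mathcal B=\mathcal V$. There are at most $2|\mathcal V|^J$ of them. Call $u$ *exceptional* for $\mathcal B$ if $\phi_{\mathcal B}(u)\ge\xi$. By (12), the expected number of exceptional vertices in $\mathcal X$ is at most

$$\frac{128N_0}{M_0^2\rho_0\xi^2}=\frac{128R_0^2}{q^2\xi^3}\le128\xi.$$

The probability that there are at least $E$ of them is at most $(128\xi)^E\le128^E|\mathcal V|^{-J-1}$. So, with probability $1-o(1)$, each of these sets has fewer than $E$ exceptional vertices in $\mathcal X$. Assume this as well.

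Fix any $E$ distinct vertices of $\mathcal X$, and start with $\mathcal B=\mathcal V$. While $\rho(\mathcal B)\ge\rho_0$, choose one of these vertices that is not exceptional and intersect $\mathcal B$ with its neighborhood. Each step multiplies the density by less than $\xi$. Since $\xi^J\le1/|\mathcal V|$, the process stops within $J$ steps.

The final set has order at most $J$, has density below $\rho_0$, and contains every common neighbor of the $E$ vertices. By (17), the number of common neighbors in $\mathcal X$ is at most

$$12\xi q^2+3J\Lambda\le13\xi q^2\tag{22}$$

for large $|\mathcal V|$, because $\xi q^2\ge|\mathcal V|^{3\delta}$.

*Step 5: removing the logarithms.* Write $\mathbf w=\mathbf w'+\mathbf w''$, where $\mathbf w''$ contains the entries exceeding $\Lambda^{-3}$. There are at most $\Lambda^6$ such entries, so $\|\mathbf w''\|_1\le\Lambda^3$. We have

$$\mathbf w^T\mathbf A\mathbf w\le\mathbf w'^T\mathbf A\mathbf w'+2\mathbf w^T\mathbf A\mathbf w''.$$

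By (21) with $\theta=\Lambda^{-3}$, the first term is at most $C(\tau^2/q+\tau)+o(q)$.

If $v$ has fewer than $E$ neighbors in the support of $\mathbf w''$, then $(\mathbf A\mathbf w'')_v\le\sqrt E$. By (22), there are at most $13\Lambda^{6E}\xi q^2$ other vertices in $\mathcal X$, and each satisfies $(\mathbf A\mathbf w'')_v\le\Lambda^3$. Using Cauchy–Schwarz on these vertices, we get

$$\mathbf w^T\mathbf A\mathbf w''\le\sqrt E\,\tau+\Lambda^3\sqrt{13\Lambda^{6E}\xi}\;q=\sqrt E\,\tau+o(q).$$

This proves (16). ∎

*Choice of parameters:* We now prove Theorem 2. Either hypothesis implies $R^{5/2}\sqrt M\le k\le RM$. Hence $R\le M^{1/3}$, $k\le M^{4/3}$, and $\Psi=(M^2k/N)^{1/3}$.

Let $h=\lceil N/k\rceil$ and choose a prime $p$ with $h\le p\le2h\le4N/k$. Let $L$ be the power of two with $\sqrt p\le L<2\sqrt p$. Let $q$ be the largest power of two with $q^3L^2p\le M$. It exists for large $M$, because $N/k=o(\sqrt M)$. Put

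$$Q=qL,\qquad M_0=Q^2q,\qquad R_0=32R.$$

Then $M/8<M_0p\le M$ and $q^3>M/(32p^2)$. It follows that

$$R_0M_0\ge k,\qquad q^2p\ge\frac\Psi{16},\qquad\frac q{R_0}\ge\frac1{256}\left(\frac{k^2}{R^5M}\right)^{1/3}.\tag{23}$$

Moreover, $q\le|\mathcal V|\le M^3$, so $\Lambda\le3\log M$.

In case (b), (23) gives $q/R_0\ge(\log M)^{8/3}/256$. In case (a), it gives $q/R_0\ge|\mathcal V|^{2\delta}$ for $\delta=\epsilon/10$ and large $M$. Thus Lemma 3 applies, including (16) in case (a). Choose distinct vertices $v_1,\ldots,v_k\in\mathcal X$.

*The parts:* Let $\gamma=\min\{\sqrt p,\lceil\log k/\log p\rceil\}$. There are $k$ orthonormal bases of $\mathbb C^p$ such that inner products between different bases have modulus at most $\gamma/\sqrt p$. If $\gamma=\sqrt p$, any bases will do.

Otherwise, $\gamma$ is an integer with $p^\gamma\ge k$ and, since $k\ge3$, with $\gamma+1<p$. To each $(c_2,\ldots,c_{\gamma+1})\in\mathbb F_p^\gamma$ associate the basis

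$$\Big\{\big(p^{-1/2}e^{2\pi i(c_1x+c_2x^2+\cdots+c_{\gamma+1}x^{\gamma+1})/p}\big)_{x\in\mathbb F_p}:c_1\in\mathbb F_p\Big\}.$$

The required estimate is Weil's bound [17]: a polynomial $f$ over $\mathbb F_p$ of degree $1\le r<p$ satisfies $|\sum_xe^{2\pi if(x)/p}|\le(r-1)\sqrt p$. For large $M$ we always have $1\le\gamma\le2\log M$. In case (a), the assumption on $N/k$ gives $\gamma\le C_\epsilon$.

Let part $l$ consist of at most $h$ vectors $\mathbf f_{v_l}\otimes\mathbf b$, with $\mathbf b$ taken from the $l$th basis. Since $kh\ge N$, we can take $N$ vectors in total. They lie in dimension $M_0p\le M$, and we pad them as in Appendix A. By (11),

$$\mu_{ll}=0,\qquad\mu_{lm}\le\frac{4\gamma}{Q\sqrt p}A_{v_lv_m}.$$

*The threshold:* Let $\mathbf x$ be a nonnegative unit vector with at most $\tau^2p$ nonzero entries, and let $\mathbf x_l$ be its restriction to part $l$. Set $w_{v_l}=\|\mathbf x_l\|_1/\sqrt p$, and let $\mathbf w$ vanish elsewhere. Each part has at most $p$ columns, so $\|\mathbf w\|_2\le1$. Also $\|\mathbf w\|_1=\|\mathbf x\|_1/\sqrt p\le\tau$, and

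$$\mathbf x^T\mathbf H\mathbf x\le\frac{4\gamma\sqrt p}{Q}\,\mathbf w^T\mathbf A\mathbf w\le\frac{4\gamma}q\,\mathbf w^T\mathbf A\mathbf w.\tag{24}$$

In case (a), take $\tau=c_\epsilon q$ with $c_\epsilon$ small. By (16), the right side of (24) is at most $1/4$ for large $M$.

In case (b), take $\tau=cq/(\gamma\Lambda^3)$ with $c$ small. By (15), the right side of (24) is at most $4C(c^2+c+\gamma\Lambda R_0/q)$. This is again at most $1/4$ for large $M$, because $\gamma\Lambda R_0/q=O((\log M)^{-2/3})$.

Since $\mathbf H$ is nonnegative, in both cases $\lambda_{\max}(\mathbf H_{\mathcal S})\le1/4$ for all $|\mathcal S|\le\tau^2p$. Lemma 1(ii) gives $T_1\ge\lfloor\tau^2p/2\rfloor$. The inequality $q^2p\ge\Psi/16$ in (23) now yields both claims.

## APPENDIX D
## PROOF OF THEOREM 3

By (6) and Lemma 1(i), it suffices to prove $\sigma\le(1+o(1))\sqrt M$ for every split. Fix $0<\epsilon\le1/2$ and an integer $\omega\ge5$. Form the pieces and the matrix $\mathbf Z$ of Appendix B with $h=\lceil\sqrt M/2\rceil$. Since $k\le N/\sqrt M$, (8) gives $nh\ge N/2$.

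If $\sigma\le2h$, we are done. Otherwise, (9) shows that every entry of $\mathbf Z$ is less than one. For every set $\mathcal Y$ of pieces with $|\mathcal Y|h\ge2M/\epsilon$, inequality (10) then gives

$$\sum_{l,m\in\mathcal Y,\ l\ne m}Z_{lm}^2\ge(1-\epsilon)\,|\mathcal Y|^2h^2/M.$$

Join distinct pieces $l,m$ when $Z_{lm}\ge(1-\epsilon)h/\sqrt M$. Pairs that are not joined contribute at most $(1-\epsilon)^2|\mathcal Y|^2h^2/M$ to this sum. Each joined pair contributes at most one. The number of joined ordered pairs is therefore at least

$$\epsilon(1-\epsilon)|\mathcal Y|^2h^2/M\ge\epsilon|\mathcal Y|^2/8.$$

So some piece in $\mathcal Y$ has at least $\epsilon|\mathcal Y|/8$ neighbors in $\mathcal Y$.

Start with all pieces, select such a piece, pass to its neighbors, and repeat. Because $N/M\to\infty$, eventually $(N/2)(\epsilon/8)^\omega\ge2M/\epsilon$. The process then produces $\omega$ pairwise joined pieces. Form $\mathcal S$ by taking

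$$r=\left\lceil\frac{\sqrt M}{(\omega-1)(1-\epsilon)}\right\rceil\le h$$

columns from each of them. Every row sum of $\mathbf H_{\mathcal S}$ is at least $(\omega-1)r(1-\epsilon)/\sqrt M\ge1$. Thus $\lambda_{\max}(\mathbf H_{\mathcal S})\ge1$, and

$$\sigma\le\omega r\le\frac{\omega}{(\omega-1)(1-\epsilon)}\sqrt M+\omega.$$

Since $\epsilon$ can be taken arbitrarily small and $\omega$ arbitrarily large, the theorem follows.
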